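# Wasserstein rates and biased means for Bayesian unsupervised trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Optional Pólya trees and Dirichlet trees estimate a multivariate density at nearly the minimax Hellinger rate without knowing its anisotropic smoothness. A fitted tree is often used through its samples and expectations, whose accuracy is better measured by the Wasserstein distance. We find the worst-case Wasserstein rate of both posteriors, up to logarithmic factors, in every dimension $d\ge2$. The trees are dyadic and capped in depth. The true density is bounded above and below and lies in an anisotropic Haar–Besov ball of smoothness at most one. The lower bound holds for all hyperparameters, and the matching upper bound holds when the complexity penalty exceeds a constant. For isotropic smoothness $\sigma$ the rate is
$$n^{-\frac{\sigma}{2\sigma+d}\cdot\frac{2\sigma+2d-2}{2\sigma+2d-3}},$$
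which is polynomially slower than that of the empirical distribution. The mean of a single coordinate already suffers this error. For a Baire-generic density in the ball, the Bernstein–von Mises theorem for that mean fails, and equal-tailed credible intervals have coverage tending to zero along a subsequence.

**Keywords:** Multivariate Density Estimation, Tree-based Methods, Wasserstein Distance, Posterior Concentration, Bernstein–von Mises Theorem

## 1. Introduction

An estimate of a multivariate distribution is used to generate new observations, to compute means and marginals, and to attach uncertainty to these summaries. Bayesian trees suit all three tasks. They are conjugate and easy to sample from, and they choose the shape of their cells from the data (Wong and Ma, 2010; Lu et al., 2013).

Their multivariate theory mostly concerns strong losses. Building on Liu et al. (2023), Liu and Ma (2024) proved that the optional Pólya tree (OPT) and the Dirichlet prior adapt to anisotropic Besov smoothness in Hellinger distance. Jeong and Ročková (2023) and Xu et al. (2026) give related guarantees for Bayesian forests and for empirical risk minimizing trees. Liu and Ma present spatial adaptivity as an advantage of trees over modern generative models. Those models are usually assessed by weak losses such as the Wasserstein distance, for which the minimax rates are much faster than the Hellinger rate (Uppal et al., 2019; Niles-Weed and Berthet, 2022).

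What is known about weak losses is encouraging. Bayesian histograms on a regular grid can match the Wasserstein rate of the empirical distribution (Jacobs et al., 2023). In one dimension, an OPT forced to make its first few splits is nearly minimax in the supremum norm and satisfies a Bernstein–von Mises theorem for the distribution function (Castillo and Randrianarisoa, 2022). Adaptive priors can bias linear functionals (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). To our knowledge, the size of this bias has not been determined for trees that choose their splitting directions.

This paper shows that the choice of directions has a polynomial price, and computes it. The posterior can ignore a global trend far larger than $n^{-1/2}$, because the trend would have to be fitted separately in many cells. Tan et al. (2022) identified the same inability to share information as a source of inefficiency for regression trees on additive models. For $d=2$ it accounts for our rate. For $d\ge3$ a second effect makes the rate worse: when two incompatible ways of splitting fit almost equally well, a very faint signal can induce many splits by breaking the tie. The upper bound shows that nothing worse happens.

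We work on $\Omega=[0,1)^d$ with $d\ge2$ fixed. The sample $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ is i.i.d. with law $P_0$ and density $f_0$, and $P_n$ is its empirical distribution. We write $|A|$ for volume, $N(A)=nP_n(A)$, and $\rho$ for the Hellinger distance. Inequalities involving $\lesssim$ or $\asymp$ hold for all large $n$, with constants independent of $n$.

Sections 2 and 3 define the density classes, losses and priors. Section 4 states the results and Section 5 explains the proofs, which are given in full in the appendices.

## 2. Spatial heterogeneity and weak losses

### 2.1. Anisotropic Besov balls

Let $E_{k,j}$ average a function in coordinate $k$ over dyadic intervals of length $2^{-j}$. Fix $2\le p\le\infty$, $L_0>0$, $U>1$ and $\boldsymbol\sigma\in(0,1]^d$. Let $\mathcal F$ be the set of densities with
$$U^{-1}\le f\le U,\qquad \|f-E_{k,j}f\|_p\le L_02^{-j\sigma_k}\quad\text{for all }k\in[d],\ j\ge0 .$$
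For densities bounded in this way, the second condition is equivalent, up to the radius, to $\sqrt f$ lying in the Haar–Besov ball $\widetilde B^{\boldsymbol\sigma}_{p,\infty}$ of Liu and Ma (2024). Anisotropic Hölder densities satisfy it. When every $\sigma_k<1/p$, it describes the classical Besov space (Leisner, 2003). The set $\mathcal F$ is complete in the $L^1$ metric.

Label the coordinates so that $\sigma_1\ge\dots\ge\sigma_d$, and put
$$a_k=1/\sigma_k,\qquad a=a_1+\dots+a_d,\qquad \epsilon_n=n^{-1/(2+a)} .$$
Thus $\epsilon_n$ is the Hellinger rate found by Liu and Ma.

### 2.2. The Wasserstein distance and the mean

Let $W_1(f,f')$ be the supremum of $\int\varphi\,(f-f')$ over $1$-Lipschitz functions $\varphi$, and let $\psi(f)=\int y_1f(y)\,dy$. Then $|\psi(f)-\psi(f')|\le W_1(f,f')$. Write $\mathcal Q_j$ for the dyadic cubes of side $2^{-j}$. Expanding $\varphi$ in its successive averages over these cubes gives the standard bound
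$$W_1(f,f')\lesssim2^{-j_*}\|f-f'\|_1+\sum_{j=1}^{j_*}2^{-j}\sum_{Q\in\mathcal Q_j}\Big|\int_Q(f-f')\Big|\qquad(j_*\ge0).\tag{1}$$

## 3. Prior distributions on trees

A *tree* on a dyadic box is a finite recursive partition by midpoint splits. We write $\#T$ for its number of leaves, $T_A$ for the subtree at a node $A$, and $h_k(A)$ for the $k$th side length of $A$. The depth of $A$ is $\log_2(1/|A|)$. A tree is *admissible* if all its leaves have depth at most $D=\lfloor\log_2(n/\log n)\rfloor$. Both priors are supported on admissible trees. Liu and Ma use this cap for the OPT and a cap on size for the Dirichlet prior; we use the depth cap for both. Fix $\alpha_0\in(0,1)$.

### 3.1. Optional Pólya tree

A node of depth $j<D$ splits with probability $c_\tau2^{-\nu j}$, in a uniformly chosen direction. Here $0<c_\tau\le1/2$ and $\nu\ge1$. Independent $\mathrm{Beta}(\alpha_0,\alpha_0)$ variables divide the mass at the splits, and the density is constant on each leaf.

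### 3.2. The Dirichlet prior

A tree with $t$ leaves has probability proportional to $\exp(-\nu t\log t)$, where $\nu>0$. Its leaf masses are $\mathrm{Dirichlet}(\alpha_0,\dots,\alpha_0)$.

For either prior, $\Pi(\cdot\mid\mathcal Y_n)$ denotes the posterior and $\bar f_n$ the posterior predictive density.

## 4. Concentration in weak losses

Define
$$\zeta=2+a_2+2(a_3+\dots+a_d),\qquad\kappa_n=\epsilon_n^{a_1/\zeta},\qquad w_n=\epsilon_n\kappa_n .\tag{2}$$

**Theorem 1** *There is $\nu_0$, depending only on $d,U,\alpha_0,c_\tau$, such that under either prior with $\nu\ge\nu_0$,*
$$\sup_{f_0\in\mathcal F}\ \mathbb E_{f_0}\int W_1(f,f_0)\,d\Pi(f\mid\mathcal Y_n)\lesssim w_n(\log n)^{3/2}.$$

By convexity the bound also holds for $\bar f_n$. The prior uses no knowledge of $\boldsymbol\sigma$, $p$ or $L_0$. The next result shows that the exponent cannot be improved, even for one coordinate mean.

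**Theorem 2** *Take either prior, with any of the hyperparameters allowed in Section 3, and put $r_n=w_n(\log n)^{-5}$. Consider the assertions*
$$\mathbb E_{f_0}\Pi\big(\psi(f)<\psi(f_0)-r_n\mid\mathcal Y_n\big)\to1,\qquad \mathbb P_{f_0}\big(\psi(\bar f_n)<\psi(f_0)-r_n\big)\to1 .\tag{3}$$

*(i) There is a sequence $f_0=f_{0,n}\in\mathcal F$ for which (3) holds as $n\to\infty$.*

*(ii) For every fixed $f_0$ in a dense $G_\delta$ subset of $\mathcal F$, (3) holds along a subsequence.*

For $\nu\ge\nu_0$, therefore, $w_n$ is the worst-case rate up to logarithms for $W_1$, for the mean $\psi$, and for every loss lying between the two.

Since $\zeta\ge2+a-a_1$, we always have $w_n\ge n^{-1/(2+a-a_1)}\ge n^{-1/(d+1)}$. The empirical distribution has $W_1$ risk $O(n^{-1/d})$, with an extra logarithm when $d=2$ (Fournier and Guillin, 2015). In the worst case, sampling from the fitted tree is thus polynomially less accurate than resampling the data. For $\sigma_1=\dots=\sigma_d=1$ the exponents of $1/n$ are as follows.

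| | $d=2$ | $d=3$ | $d=4$ | general $d$ |
|---|---|---|---|---|
| Hellinger, trees | $1/4$ | $1/5$ | $1/6$ | $\frac1{d+2}$ |
| $W_1$ and mean, trees | $1/3$ | $6/25$ | $4/21$ | $\frac{2d}{(d+2)(2d-1)}$ |
| $W_1$, empirical distribution | $1/2$ | $1/3$ | $1/4$ | $\frac1d$ |
| $W_1$, minimax | $1/2$ | $2/5$ | $1/3$ | $\frac2{d+2}$ |

The sample mean is within $O_P(n^{-1/2})$ of $\psi(f_0)$, while $\sqrt n\,r_n$ grows polynomially. Part (ii) therefore rules out a Bernstein–von Mises theorem for $\psi$ at a generic density. Along the subsequence, an equal-tailed credible interval of any fixed level misses $\psi(f_0)$ with probability tending to one.

Adaptation in Hellinger distance does not itself force this loss. A projection, in the spirit of the plug-in property of Bickel and Ritov (2003), removes it. Let $\mathcal C_n$ consist of the densities $f$ with $|\int_Af-P_n(A)|\le\sqrt{|A|/n}\,\log n$ for all dyadic boxes of depth at most $D$. For a density $f$, let $f^\circ\in\mathcal C_n$ satisfy $\rho(f,f^\circ)\le2\rho(f,\mathcal C_n)$.

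**Proposition 3** *With probability tending to one uniformly over $f_0\in\mathcal F$, every density $f$ satisfies*
$$\rho(f^\circ,f_0)\le3\rho(f,f_0),\qquad|\psi(f^\circ)-\psi(f_0)|\lesssim\frac{\log n}{\sqrt n},\qquad W_1(f^\circ,f_0)\lesssim\epsilon_n^{a/d}\big\{\rho(f,f_0)+\epsilon_n\log^2n\big\}.$$

A Hellinger rate of $\epsilon_n$ is thus converted into a Wasserstein rate of $\epsilon_n^{1+a/d}$, up to logarithms. In the isotropic case this is the minimax rate $n^{-(\sigma+1)/(2\sigma+d)}$.

## 5. Outline of the proof

We drop the subscripts from $\epsilon_n,\kappa_n,w_n$.

For the lower bound, take first $d=2$. An oscillation of amplitude $w$ in $y_2$ can make the tree use $w^{-a_2}$ strips. A slightly weaker trend in $y_1$ is worth about $nw^2$ in log-likelihood, but needs new splits in every strip. It is ignored when $nw^2\approx w^{-a_2}$.

For $d\ge3$ we add two features of amplitude $\epsilon$. One needs fine splits in $y_1$, the other needs fine splits in $y_2$, and fitting both is too expensive. We perturb their amplitudes by $\pm\delta$, with a sign that oscillates in $y_3,\dots,y_d$. Fitting the locally stronger feature gains $n\epsilon\delta$, which is much more than the energy $n\delta^2$ of the perturbation. The tree therefore follows the sign down to $\delta=w^2/\epsilon$. The balance becomes
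$$nw^2=w^{-a_2}(w^2/\epsilon)^{-(a_3+\dots+a_d)},$$
whose solution is (2).

The upper bound needs information about the shapes of the leaves, which the prior mass and testing method of Ghosal et al. (2000) does not give. Let $f_T$ be the histogram obtained by averaging $f_0$ over the leaves of $T$.

**Proposition 4** *Let $\nu\ge\nu_0$. With probability $1-O(1/n)$, uniformly over $f_0\in\mathcal F$, the posterior gives mass $1-O(1/n)$ to trees with the following properties. First, $\#T\lesssim n\epsilon^2$ and $\|f_0-f_T\|_2^2\lesssim\epsilon^2\log n$. Second, for all $\delta\in(0,1]$ and $l\in[d]$:*

*(a) the number of leaves with $h_l\le\delta^{a_l}$ is $O(n\epsilon\delta+n^{1/4})$;*

*(b) the number of leaves with $h_k\le\delta^{a_k}$ for every $k\ne l$ is $O(n\delta^2+n^{1/4})$.*

We prove this by comparing each subtree with its restriction to a random value of some coordinates, a standard operation on decision trees. The main difficulty is that sampling noise can also break ties. A union bound controls the noise only at the scale $n\epsilon^2$, and both theorems need the smaller scale $nw^2$. Lemma 8 supplies it by chaining along the tree.

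## 6. Discussion

The freedom to choose splitting directions makes trees adaptive in Hellinger distance. It also lets fine structure in some coordinates hide coarse structure in another. Posterior summaries of a multivariate tree should therefore be checked against their empirical counterparts.

We have not proved the upper bound for small $\nu$. The lower bound uses step functions, so when some $\sigma_k\ge1/p$ it concerns the Haar–Besov ball rather than the classical space. Ensembles and non-dyadic splits are not covered. Finally, Proposition 3 modifies posterior draws. A tractable prior that achieves the same rates directly would be of interest.

## Appendix A. The posterior on trees

This appendix uses only $U^{-1}\le f_0\le U$. Unless indicated otherwise, its constants depend only on $d,U,\alpha_0,c_\tau$. There are at most $n^2$ dyadic boxes of depth at most $D$, and at most $(4d)^t$ trees with $t$ leaves on a given box.

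### A.1. Fit and noise

For a tree $S$ on a box $A$, let $f_S$ be the histogram of $f_0$ on its leaves. Put
$$g_S=\mathbf 1_A\log f_S,\qquad F(S)=n\int f_0\,g_S .$$
For $\gamma\ge0$ define
$$\Delta_\gamma(S)=\sup_{S'}\{F(S')-\gamma\#S'\}-\{F(S)-\gamma\#S\},$$
where $S'$ ranges over all trees on $A$, admissible or not.

If $S'$ refines $S$, then
$$F(S')-F(S)=n\int_Af_{S'}\log(f_{S'}/f_S)\asymp n\int_A(f_{S'}-f_S)^2\asymp n\|g_{S'}-g_S\|_2^2 .$$
In particular $\Delta_0(S)\asymp n\int_A(f_0-f_S)^2$. The common refinement $S\vee S'$ of any two trees on $A$ is a tree with at most $\#S\,\#S'$ leaves, and the triangle inequality gives
$$n\|g_S-g_{S'}\|_2^2\lesssim F(S\vee S')-\min\{F(S),F(S')\}.\tag{4}$$
Subtrees at disjoint nodes $B$ can be replaced independently, so
$$\sum_B\Delta_\gamma(S_B)\le\Delta_\gamma(S)\le\Delta_0(S)+\gamma\#S .\tag{5}$$

Write $Z(g)=n(P_n-P_0)g$. With sums running over the leaves of $S$, set
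$$\ell(S)=\sum_LN(L)\log\frac{N(L)}{n|L|},\qquad\chi(S)=\sum_L\Big\{N(L)\log\frac{N(L)}{nP_0(L)}-N(L)+nP_0(L)\Big\}\ge0 .$$
Then
$$\ell(S)=F(S)+Z(g_S)+\chi(S)+N(A)-nP_0(A).\tag{6}$$

**Lemma 5** *With probability $1-O(1/n)$, $\chi(S)\lesssim\#S+\log n$ for every admissible tree on every box.*

**Proof** For a Poisson sample of mean size $n$, the summands of $\chi(S)$ are independent. By Chernoff's bound each exceeds $x$ with probability at most $2e^{-x}$. Hence $\mathbb Ee^{\chi(S)/2}\le3^{\#S}$. Conditioning on sample size $n$ multiplies probabilities by at most $e\sqrt n$. Markov's inequality and a union bound finish the proof. ■

Let $\hat f_T$ be the empirical histogram on $T$. On the event of Lemma 5, for boxes $A$ of depth at most $D$ and admissible trees $T$ on $\Omega$,
$$N(A)\lesssim n|A|,\qquad\|\hat f_T-f_T\|_1\lesssim\sqrt{(\#T+\log n)/n}.\tag{7}$$
The first bound uses $n|A|\ge\log n$, and the second uses Pinsker's inequality.

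### A.2. Local comparisons

Define $\operatorname{pen}(T)=\nu\log2\sum_{B\text{ internal}}\operatorname{depth}(B)$ for the OPT, and $\operatorname{pen}(T)=\nu\,\#T\log\#T$ for the Dirichlet prior. Let $T[S]$ be $T$ with $T_A$ replaced by an admissible $S$, and put $t=\#S+\#T_A$. Then
$$|\operatorname{pen}(T[S])-\operatorname{pen}(T)|\le2\nu t\log n,\qquad\operatorname{pen}(T)\ge\tfrac14\nu(\#T-3n^{1/4})\log n .\tag{8}$$
For the OPT, the second bound holds because at most $2n^{1/4}$ nodes have depth below $\frac14\log_2n$.

**Lemma 6** *For all data,*
$$\Big|\log\frac{\Pi(T[S]\mid\mathcal Y_n)}{\Pi(T\mid\mathcal Y_n)}-\ell(S)+\ell(T_A)+\operatorname{pen}(T[S])-\operatorname{pen}(T)\Big|\lesssim t\log n .\tag{9}$$
*With posterior probability $1-O(1/n)$, every node $A$ of $T$ and every admissible $S$ on $A$ satisfy*
$$\ell(S)-\ell(T_A)\le\operatorname{pen}(T[S])-\operatorname{pen}(T)+Ct\log n .\tag{10}$$

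**Proof** The OPT posterior weight is a product over nodes. At a split with counts $N_0,N_1$, the beta integral of $\omega^{N_0}(1-\omega)^{N_1}$ lies between $c/(n+1)$ and $1$ times its maximum, since the beta density is bounded below. The maxima account for $\ell$. The prior factors not included in $\operatorname{pen}$ are bounded above and below. This gives (9).

For the Dirichlet prior, a tree with $m$ leaves has marginal likelihood
$$\frac{\Gamma(m\alpha_0)}{\Gamma(n+m\alpha_0)}\prod_L\frac{\Gamma(N(L)+\alpha_0)}{\Gamma(\alpha_0)|L|^{N(L)}} .$$
The logarithm of the first factor changes by $O(\log n)$ when $m$ changes by one. Also $\log\Gamma(N+\alpha_0)=N\log N-N+O(\log n)$ for $0\le N\le n$. This gives (9) again.

Now condition on $A$ being a node and on the tree outside $A$. The subtrees $S$ whose conditional posterior probability is below $n^{-4\#S}$ have total probability $O(n^{-4})$. If $T_A$ is not one of them, then (9) implies (10). Take a union bound over $A$. ■

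### A.3. The leaf masses

**Lemma 7** *Given $T$ and the data, a posterior draw $f$ satisfies, for any partition of $\Omega$ into $r$ sets $Q$,*
$$\mathbb E\sum_Q\Big|\int_Q(f-\hat f_T)\Big|\le\sqrt{\frac rn}+\frac{4\#T}n,\qquad\mathbb E|\psi(f)-\psi(\hat f_T)|\le\frac1{\sqrt n}+\frac{4\#T}n .$$

**Proof** Give the observations $\mathrm{Dirichlet}(1,\dots,1)$ weights (Rubin, 1981), and spread each weight uniformly over its leaf. Call the result $f^*$. For $0\le\varphi\le1$, the variable $\int\varphi f^*$ has mean $\int\varphi\hat f_T$ and variance at most $n^{-1}\int\varphi\hat f_T$. By Cauchy–Schwarz it suffices to couple $f$ and $f^*$ with $\mathbb E\|f-f^*\|_1\le4\#T/n$.

Under the Dirichlet prior, take $f=(1-\beta)f^*+\beta f'$. Here $f'$ is an independent prior draw on $T$ and $\beta\sim\mathrm{Beta}(\alpha_0\#T,n)$.

For the OPT, the splitting proportions $\omega_A^*$ of $f^*$ are independent $\mathrm{Beta}(N_0,N_1)$ variables, degenerate when a count vanishes. Those of $f$ can be taken as $(1-\beta_A)\omega_A^*+\beta_A\omega'_A$, with independent $\beta_A\sim\mathrm{Beta}(2\alpha_0,N(A))$ and $\omega'_A\sim\mathrm{Beta}(\alpha_0,\alpha_0)$. Coupling the two walks from root to leaf gives $\|f-f^*\|_1\le2\sum_A\beta_A\int_Af^*$. Each product $\beta_A\int_Af^*$ has mean at most $2\alpha_0/n$. ■

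### A.4. Chaining along a tree

For $\lambda\ge\log n$ put
$$H=\lceil6\log_2\log_2n\rceil,\qquad\Phi(S)=\sum_{h=0}^H64^{-h}\Delta_{2^{-h}\lambda}(S).$$

**Lemma 8** *For each $\eta>0$ there is $C_\eta$, independent of $\lambda$, for which the following holds with probability $1-O(1/n)$. Any two admissible trees $S,S'$ on the same box satisfy, with $t=\#S+\#S'$,*
$$|Z(g_S-g_{S'})|\le\eta\{\lambda t+\Phi(S)+\Phi(S')\}+C_\eta(t+\log n).$$

**Proof** Bernstein's inequality states that for $\|g\|_\infty\le2\log U$, with probability at least $1-2e^{-x}$,
$$|Z(g)|\lesssim\sqrt{n\|g\|_2^2\,x}+x .$$
For every box $B$ and integer $m$, fix a tree $R(B,m)$ maximizing $F$ among trees on $B$ with at most $m$ leaves. These trees are deterministic. Let $A$ be the root of $S$, write $m_B=\#S_B$, and fix a large integer $q_0$.

*Decomposition.* For $q\ge q_0$, the nodes with $2^q<m_B\le2^{q+1}$ form descending paths, because two siblings below such a node cannot both qualify. The top boxes of these paths are disjoint, so there are at most $2^{-q}\#S$ paths. Consider a path $P$ with top $B$. The children of its nodes that are not on $P$ partition $B$; call them $B_1,\dots,B_r$. Put
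$$v_P=\sum_ig_{R(B_i,m_{B_i})}-g_{R(B,m_B)} .$$
Also put $v_0=\sum_B(g_{S_B}-g_{R(B,m_B)})$, summed over the maximal nodes with $m_B\le2^{q_0}$. Each $B_i$ is either such a maximal node or the top of another path. The sums therefore telescope:
$$g_S-g_{R(A,\#S)}=v_0+\sum_Pv_P .$$

*The paths.* The function $v_P$ compares two trees on $B$, each with at most $m_B$ leaves and fit at least $F(S_B)$. By (4), for every $\gamma\ge0$,
$$n\|v_P\|_2^2\lesssim\Delta_\gamma(S_B)+\gamma m_B^2 .$$
It is determined by $B$, a path of length at most $D$, and at most $D+1$ integers not exceeding $2^q$. At level $q$ there are thus $\exp(O(q\log n))$ possible functions. Apply Bernstein's inequality to all of them, and sum over the paths at level $q$ using (5). With $x_q=2^{-q}q\,\#S\log n$,
$$\sum_P|Z(v_P)|\lesssim\sqrt{x_q\Delta_\gamma(S)}+\#S\sqrt{\gamma q\log n}+x_q .$$
Choose $\gamma=2^{-h}\lambda$ with $q^5\le2^h<2q^5$. Then $h\le H$ and $\Delta_\gamma(S)\le64q^{30}\Phi(S)$. The right side is at most
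$$C\big(q^{16}2^{-q/2}+q^{-2}\big)\{\lambda\#S+\Phi(S)\}.$$
For $q_0$ large, the sum over $q\ge q_0$ is at most $(\eta/3)\{\lambda\#S+\Phi(S)\}$.

*The small subtrees.* Similarly, $n\|v_0\|_2^2\lesssim\Delta_\lambda(S)+2^{q_0}\lambda\#S$. A union bound over $(A,S)$ permits $x=C(\#S+\log n)$ in Bernstein's inequality. Hence
$$|Z(v_0)|\le(\eta/3)\{\lambda\#S+\Phi(S)\}+C_\eta(\#S+\log n).$$

*The roots.* The same bounds apply to $S'$. It remains to treat $v=g_{R(A,\#S)}-g_{R(A,\#S')}$. There are $n^{O(1)}$ such functions, and (4) gives $n\|v\|_2^2\lesssim\Delta_\gamma(S)+\Delta_\gamma(S')+\gamma t^2$. If $t>2^{q_0}$, bound $Z(v)$ as for a single path with $2^q<t\le2^{q+1}$. Otherwise bound it as for $v_0$. ■

## Appendix B. Upper bounds

### B.1. A deterministic comparison

Put $\lambda=\nu\log n$ and $\eta=10^{-5}$. Work on the events of Lemma 5 and of Lemma 8 with $\eta/8$. Let $T$ satisfy (10). We claim that for $\nu\ge\nu_0$, every node $A$ and every admissible $S$ on $A$ satisfy
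$$F(S)-F(T_A)\le\operatorname{pen}(T[S])-\operatorname{pen}(T)+\eta\{\lambda t+\Phi(T_A)\},\qquad t=\#S+\#T_A .\tag{11}$$
If $F(T_A)-F(S)\ge2\lambda t$, this follows from (8). Otherwise $\Phi(S)\le\Phi(T_A)+6\lambda t$. Then (6), (10) and the two lemmas give (11) with the last term replaced by $(\eta/8)\{7\lambda t+2\Phi(T_A)\}+Ct\log n$. Taking $\nu_0\ge8C/\eta$ proves the claim.

Cutting a tree at depth $D$ reduces its fit by $O(n2^{-D})=O(\log n)$ per cut node. After enlarging $\nu_0$, we therefore have for trees $S$ of any depth
$$F(S)-F(T_A)\le4\lambda t+\eta\Phi(T_A).\tag{12}$$

From now on, constants may depend on all the fixed parameters. Apply (11) at the root, with $S$ the regular grid with sides of order $\epsilon^{a_k}$. Both $\#S$ and $\Delta_0(S)$ are $O(n\epsilon^2)$. By (5), $\Phi(T)\le2\Delta_0(T)+2\lambda\#T$. Together with (8), this yields
$$\Delta_0(T)+\lambda\#T\lesssim\lambda n\epsilon^2 ,\tag{13}$$
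which is the first assertion of Proposition 4.

### B.2. Restricting a tree

Let $J\subset[d]$ and let $S$ be a tree on $A$. For $z$ in the projection of $A$ on the coordinates $J$, form $S^z$ by deleting every split in a direction of $J$ and following the branch that contains $z$. This is a tree on $A$. For uniform $z$, a leaf $L$ survives with probability $\prod_{k\in J}h_k(L)/h_k(A)$.

Let $\tilde f$ be the average of $f_0$ over the coordinates $J$ within $A$, and put
$$e(A)=n\int_A(f_0-\tilde f)^2,\qquad X(S)=n\int_A(f_0-\tilde f)\,g_S .$$

**Lemma 9** *We have $\mathbb E_zF(S^z)\ge F(S)-X(S)$ and*
$$X(S)\lesssim e(A)+\sqrt{e(A)\Delta_0(S)} .$$
*If $J=[d]\setminus\{l\}$, then $\Delta_0$ may be replaced by $\Delta_\gamma$ for any $\gamma\ge0$.*

**Proof** Let $f^z$ be $f_S$ with the coordinates $J$ set equal to $z$. It is constant on the leaves of $S^z$, so
$$F(S^z)\ge n\int_A(f_0\log f^z-f^z+f_0).$$
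The right side has mean $n\int_A\tilde fg_S=F(S)-X(S)$.

Subtracting from $g_S$ a function that does not depend on the coordinates $J$ leaves $X(S)$ unchanged. Subtract $\log\tilde f$ and apply Cauchy–Schwarz to obtain the second assertion.

For the last assertion, let $O$ split only coordinate $l$, at every value where $S$ splits that coordinate. Then $O$ is a tree and $\#O\le\#S$, so $F(O)-F(S)\le\Delta_\gamma(S)$. The function $f_{S\vee O}-f_O$ is the histogram of $f_0-\tilde f$ on $S\vee O$. Hence $F(S\vee O)-F(O)\lesssim e(A)$. Now (4) gives $n\|g_S-g_O\|_2^2\lesssim e(A)+\Delta_\gamma(S)$, and we subtract $g_O$ instead. ■

### B.3. Proof of Proposition 4

In case (a) take $J=\{l\}$ and $V_i=\lambda(n\epsilon2^{-i}+n^{1/4})$. In case (b) take $J=[d]\setminus\{l\}$ and $V_i=\lambda(n4^{-i}+n^{1/4})$. In both cases $V_i\le4V_{i+1}$ for all integers $i$.

For $i\ge0$, call a box *$i$-thin* if $h_k\le2^{-\lceil ia_k\rceil}$ for all $k\in J$. Let $\mathcal A_i$ be the set of maximal $i$-thin nodes, and let $t_i$ count the $i$-thin leaves. It suffices to prove $\lambda t_i\lesssim V_i$.

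A node $A\in\mathcal A_i$ attains equality in at least one coordinate of $J$. Since $a_k\ge1$, an $(i+h)$-thin leaf of any tree on $A$ survives restriction with probability at most $2^{-h}$. The function $\prod_{k\in J}E_{k,\lceil ia_k\rceil}f_0$ does not depend on the coordinates $J$ within $A$. Hence
$$\sum_{A\in\mathcal A_i}e(A)\lesssim n4^{-i}.$$

Define
$$M_{i,h}=\sum_{A\in\mathcal A_i}\Delta_{2^{-h}\lambda}(T_A),\qquad M_i=\sum_{A\in\mathcal A_i}\Phi(T_A)=\sum_{h=0}^H64^{-h}M_{i,h}.$$
By (5) and (13), these quantities and $\lambda t_i$ are all $O(\lambda n\epsilon^2)$.

Suppose for now that $2^{-i}\le\epsilon$. Fix $0\le h\le H$ and $\gamma=2^{-h}\lambda$. Consider trees $S(A)$ on the boxes $A\in\mathcal A_i$ with $\Delta_\gamma(S(A))\le\Delta_\gamma(T_A)$. They satisfy
$$\sum_A\Delta_0(S(A))\le\Delta_0(T)+\lambda\#T\lesssim\lambda n\epsilon^2,\qquad\sum_A\Delta_\gamma(S(A))\le64^hM_i .$$
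Apply Lemma 9 and Cauchy–Schwarz, using the first bound in case (a) and the second in case (b). This gives
$$\sum_AX(S(A))\le8^h(CV_i+\eta M_i).\tag{14}$$

*Step 1: deleting splits.* Passing from $T_A$ to $T_A^z$ deletes $\#T_A-\#T_A^z$ internal nodes and does not increase the depth of the others. Summed over $A\in\mathcal A_i$, the expected number of deletions is at least $t_{i+1}/2$.

Each deletion lowers the penalty by at least $\lambda/4$, with at most $2n^{1/4}$ exceptions in the whole tree. For the OPT the exceptions are the nodes of depth below $\frac14\log_2n$. For the Dirichlet prior they are all internal nodes if $\#T<n^{1/4}$, and none otherwise.

Average (11) over $z$, sum over $A$, and use Lemma 9 and (14) with $h=0$. We obtain
$$\lambda t_{i+1}\le CV_i+16\eta(\lambda t_i+M_i).\tag{15}$$

*Step 2: improving thin subtrees.* For $B\in\mathcal A_{i+h+2}$, let $S^*_B$ maximize $F-\gamma\#$ on $B$. For $A\in\mathcal A_i$, form $S(A)$ from $T_A$ by substituting $S_B^*$ for each $T_B$ with $B\subset A$. Put $m=\sum_{B\subset A}\#S_B^*$. Then $\Delta_\gamma(S(A))\le\Delta_\gamma(T_A)$, and
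$$F(S(A))-F(T_A)\ge\sum_{B\subset A}\Delta_\gamma(T_B)+\gamma m-\lambda\#T_A,\qquad\mathbb E_z\#S(A)^z\le\#T_A+2^{-h-2}m .$$
Apply (12) to $S(A)^z$ and average over $z$. The terms in $m$ cancel because $4\lambda2^{-h-2}=\gamma$. What remains is
$$\sum_{B\subset A}\Delta_\gamma(T_B)\le9\lambda\#T_A+\eta\Phi(T_A)+X(S(A)).$$
Summing over $A$ and using (14),
$$M_{i+h+2,h}\le8^h(CV_i+9\lambda t_i+2\eta M_i).\tag{16}$$

*Step 3: closing the recursion.* If $2^{-i}>\epsilon$, including when $i<0$, the left sides of (15) and (16) are $O(V_i)$ by (13). Let $x=\max_{i\ge0}\lambda t_i/V_i$ and $y=\max_{i\ge0}M_i/V_i$. Both are finite. Since $\sum_h64^{-h}8^h4^{h+2}\le32$,
$$x\le C+64\eta(x+y),\qquad y\le C+288x+64\eta y .$$
With $\eta=10^{-5}$, these inequalities imply $x+y=O(1)$. ■

### B.4. Proof of Theorem 1

The exceptional events contribute $O(1/n)$ to the risk. Fix data and a tree as in B.1. Put $K=nw^2=\epsilon^{-a}\kappa^2$, and choose $j_*$ with $\kappa\le2^{-j_*}<2\kappa$. Because $\zeta\ge3$, $da_1\le a$ and $a\ge2$,
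$$n\epsilon^2\kappa^d\ge\epsilon^{-2a/3}\ge n^{1/3}.\tag{17}$$

Lemma 7, (7) and (13) give $\mathbb E(\|f-f_0\|_1\mid T,\mathcal Y_n)\lesssim\epsilon\sqrt{\log n}$. The first term of (1) therefore contributes $O(w\sqrt{\log n})$.

For $j\le j_*$, decompose $f-f_0$ as $(f-\hat f_T)+(\hat f_T-P_n)+(P_n-P_0)$. Apply Lemma 7 to the first part. Apply (7), with the grid $\mathcal Q_j$ as the tree, to the third. Their contribution to the $j$th summand of (1) is at most a constant times
$$2^{-j}\sqrt{2^{jd}\log n/n}+\epsilon^2\lesssim w\sqrt{\log n}.$$
Here we used (17) and $\epsilon\le\kappa$.

For the middle part, the grid cuts a leaf $L$ into $r(L)$ pieces of equal volume. Leaves with $r(L)=1$ contribute nothing. For the others,
$$\sum_{\text{pieces }B}\Big|N(B)-\frac{N(L)}{r(L)}\Big|\lesssim\sqrt{n|L|\,r(L)\log n}.$$
If the pieces have depth at most $D$, this follows from (10), Pinsker's inequality and (7). Otherwise $r(L)\log n\gtrsim n|L|$, and the trivial bound $2N(L)$ suffices. Since $j_*\lesssim\log n$, it remains to prove
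$$\sum_{L:\,r(L)>1}2^{-j}\sqrt{|L|\,r(L)}\lesssim\sqrt K .\tag{18}$$
Group the leaves by the set $I=\{k:h_k(L)>2^{-j}\}$. Let $m\ge1$ be its size, so that $r(L)\le2^{jm}$.

*The case $m\ge2$.* By Proposition 4(a) and (17), at most $O(n\epsilon^2\kappa^m)$ leaves have $h_k\le(\epsilon\kappa^m)^{a_k}$ for some $k$. By Cauchy–Schwarz they contribute $O(\sqrt{K(2^j\kappa)^{m-2}})=O(\sqrt K)$.

For any other leaf, let $v$ be the volume of its pieces and put $a_I=\sum_{k\in I}a_k$. Then
$$4^jvK\ge\kappa^{m-2}(\epsilon\kappa^m)^{a-a_I}K=\epsilon^{-a_I}\kappa^{m(1+a-a_I)}\ge1,$$
because $1+a-a_I\le\zeta$ and $ma_1\le a_I$. Its summand equals $|L|/\sqrt{4^jv}$, which is at most $|L|\sqrt K$.

*The case $I=\{l\}$.* The summand is at most $\sqrt{|L|}$. It is also at most $|L|/\sqrt v$, where now $v=\prod_{k\ne l}h_k$. By Proposition 4, only $O(K)$ leaves have either $h_k\le(\epsilon\kappa^2)^{a_k}$ for some $k$, or $h_k\le w^{a_k}$ for all $k\ne l$. These contribute $O(\sqrt K)$.

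For any other leaf there is $k\ne l$ such that
$$vK\ge w^{a_k}(\epsilon\kappa^2)^{a-a_l-a_k}K=\epsilon^{-a_l}\kappa^{2+2a-2a_l-a_k}\ge\epsilon^{-a_1}\kappa^\zeta=1 .$$
Its summand is again at most $|L|\sqrt K$. This proves (18). ■

### B.5. Proof of Proposition 3

By Bernstein's inequality and a union bound, $f_0\in\mathcal C_n$ with probability tending to one. On this event the Hellinger bound is the triangle inequality, and $|\int_A(f^\circ-f_0)|\le2\sqrt{|A|/n}\log n$ for boxes of depth at most $D$. For the mean, apply the one-dimensional form of (1) to the first marginals, with $j_*=D$. For $W_1$, apply (1) with $2^{-j_*}\asymp\epsilon^{a/d}$, so that $2^{j_*d/2}n^{-1/2}\asymp\epsilon$. ■

## Appendix C. Proof of Theorem 2

### C.1. Construction

Call $b$ a *base density* if
$$b=(1-\beta)\prod_kE_{k,j_0}f+\beta\qquad\text{for some }f\in\mathcal F,\ j_0\ge1,\ \beta\in(0,1).$$
The averaging operators commute and are contractions. Hence $b$ satisfies the conditions defining $\mathcal F$ with strictly smaller $L_0$ and $U$. Base densities are dense in $\mathcal F$. For each of them we construct $f_{0,n}\in\mathcal F$ that converge to $b$ and satisfy (3).

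Let $\epsilon',\kappa',w'$ be the rates at sample size $n'=n/\log^{10}n$. Define
$$i_k=\Big\lceil a_k\log_2\frac1{\epsilon'}\Big\rceil\ \ (k\ge1),\qquad i_2'=\Big\lceil a_2\log_2\frac1{w'}\Big\rceil,\qquad i_k'=\Big\lceil a_k\log_2\frac1{\epsilon'\kappa'^2}\Big\rceil\ \ (k\ge3).$$
In this appendix $K=2^{i_2'+\dots+i_d'}$. By (2), $K\asymp n'w'^2$, and by (17), $K/n^{1/4}\to\infty$.

Let $\Lambda$ be a large constant and $j>j_0$ a large fixed integer, both chosen below. Write $e_{k,i}\in\{-1,1\}$ for twice the $i$th binary digit of $y_k$ minus one. Set
$$\xi_1=e_{1,j},\qquad\xi_2=e_{2,i_2'},\qquad\phi_l=e_{l,i_l}\prod_{k\ge3}e_{k,i_k}\ \ (l=1,2),\qquad s=\prod_{k\ge3}e_{k,i_k'},$$
$$\theta^2=\frac{\Lambda K\log n}n,\qquad\mu^2=\frac{2^{i_1+\dots+i_d}}{n\log^6n},\qquad\delta=\frac{2\theta^2}\mu .$$
When $d=2$, we have $s\equiv1$ and set $\mu=\delta=0$ instead. Define
$$u=(\mu-\delta s)\phi_1+(\mu+\delta s)\phi_2,\qquad f_0=b\,(1+u)(1+\tfrac12\theta\xi_1)(1+\theta\xi_2).$$
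For large $n$, the four factors depend on disjoint sets of digits and each integrates to one. So $f_0$ is a density.

The amplitudes satisfy $\theta\asymp w'(\log n)^{-9/2}$ and, for $d\ge3$,
$$\mu\asymp\epsilon'(\log n)^{-8},\qquad\delta\asymp\epsilon'\kappa'^2(\log n)^{-1}.$$
Thus every term in the last three factors that involves the digit $e_{k,i}$ has amplitude $o(2^{-i\sigma_k})$. It follows that
$$\|(f_0-b)-E_{k,i}(f_0-b)\|_\infty=o(2^{-i\sigma_k})$$
uniformly in $k$ and $i$. Hence $f_0\in\mathcal F$ for large $n$, and $f_0\to b$ uniformly. We also have
$$n\mu^3+n\theta^4=o(K),\qquad2^{-i_1}\mu=o(\theta),\qquad r_n=o(\theta).\tag{19}$$
The first relation uses $\zeta>2a_1$ for $d\ge3$, and the second uses $\zeta>1$.

Define a tree $T^*$ as follows. Split coordinates $1$ and $2$ to level $j_0$, and each coordinate $k\ge3$ to level $i_k'$. Where $s=1$, split coordinate $2$ further to level $i_2'$. Where $s=-1$, split coordinate $1$ further to level $i_1$. Since $i_1\le i_2'$, this tree is admissible and has at most $2^{j_0}K$ leaves.

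### C.2. The fit of an arbitrary tree

A product of distinct digits is *resolved* on a leaf if it is constant there. Otherwise its average on the leaf is zero. Let $I_l$ be the indicator of the leaves of $T$ that resolve $\xi_l$, and let $b_T,u_T$ denote leaf averages. The digits are independent under the uniform law on a leaf, so
$$f_T=b_T(1+u_T)(1+\tfrac12\theta\xi_1I_1)(1+\theta\xi_2I_2).$$
We compute the $P_0$-expectation of the logarithm of each factor.

- Working leaf by leaf gives $P_0\log b-P_0\log b_T\ge c\|b-b_T\|_2^2$. The left side vanishes for $T^*$.
- Under the law with density $f_0/(1+u)$, the function $u$ has mean zero and $u_T$ is its conditional expectation given the leaf. Expanding $(1+u_T)\log(1+u_T)$ gives $P_0\log(1+u_T)=\frac12P_0u_T^2+O(\mu^3)$.
- Whether a path in the tree queries a digit does not depend on the value of that digit. So $I_l$ and $\xi_l$ are independent under $P_0$. The last two factors contribute $\frac12\theta^2P_0(\frac14I_1+I_2)+O(\theta^4)$.

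Put $G_T=u_T^2+\theta^2(\frac14I_1+I_2)$. Uniformly over all trees,
$$F(T^*)-F(T)\ge cn\|b-b_T\|_2^2+\tfrac n2P_0(G_{T^*}-G_T)-o(K).\tag{20}$$
The function $G_{T^*}$ equals $(\mu+\delta)^2+\theta^2$ where $s=1$, and $(\mu+\delta)^2+\theta^2/4$ where $s=-1$.

We now bound $\mathcal E=G_T-G_{T^*}+\frac34\theta^2I_1\mathbf 1_{\{s=1\}}$ on three kinds of leaves.

1. Suppose $d\ge3$ and the leaf resolves both $\phi_1$ and $\phi_2$. Its volume is at most $2^{-(i_1+\dots+i_d)}$, and $\mathcal E\le5\mu^2$. On all other leaves $u_T^2\le(\mu+\delta)^2$.
2. Suppose the leaf is not of the first kind and resolves $s$, $\xi_1$ and $\xi_2$. Its volume is at most $2^{-j}/K$, and $\mathcal E\le2\theta^2$.
3. On every remaining leaf, $\mathcal E\le0$.

To check the third case, suppose first that $s$ is unresolved. Then $u_T^2\le\mu^2\le(\mu+\delta)^2-4\theta^2$, which suffices. If $s$ is resolved, then $I_1I_2=0$, and the claim is immediate unless $s=-1$ and $I_2=1$. In that event $\xi_1$ is unresolved, and hence so is $\phi_1$. Then $u_T^2\le(\mu-\delta)^2=(\mu+\delta)^2-8\theta^2$, which again suffices.

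Let $p_T=P_0(s=1,I_1=1)$. These bounds and (20) give
$$F(T^*)-F(T)\ge cn\|b-b_T\|_2^2+\tfrac38n\theta^2p_T-C\big(\log^{-6}n+\Lambda2^{-j}\log n\big)\#T-o(K).\tag{21}$$
If we instead bound the total mass of the second kind of leaf by one, we obtain for every tree $S$
$$F(S)\le F(T^*)+Cn\theta^2+C\,\#S\log^{-6}n .$$
Take $\lambda=\log n$ in the definition of $\Phi$. Since $2^{-H}\lambda\gtrsim\log^{-5}n$,
$$\Phi(T)\le2\{F(T^*)-F(T)+Cn\theta^2+\#T\log n\}.\tag{22}$$
The constants in (21) and (22) do not depend on $\Lambda$ or $j$.

### C.3. The posterior leaves the trend unresolved

Work on the events of Lemmas 5 and 8, with $\eta=\min(1/\Lambda,\nu/100,1/4)$. The marginal likelihood of $T$ is at most $e^{\ell(T)}$. Its prior probability is at most $2e^{-\operatorname{pen}(T)}$ times that of the one-leaf tree. Comparing $T^*$ with the one-leaf tree by (9), we get
$$\log\frac{\Pi(T\mid\mathcal Y_n)}{\Pi(T^*\mid\mathcal Y_n)}\le\ell(T)-\ell(T^*)-\operatorname{pen}(T)+CK\log n .$$
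By (6), the two lemmas, and (22) applied to both trees,
$$\ell(T)-\ell(T^*)\le-(1-2\eta)\{F(T^*)-F(T)\}+3\eta\#T\log n+CK\log n+C_\eta(\#T+K).$$
Insert (8) and (21), and choose $j$ so that $\Lambda2^{-j}$ is sufficiently small. For large $n$,
$$\log\frac{\Pi(T\mid\mathcal Y_n)}{\Pi(T^*\mid\mathcal Y_n)}\le C_0K\log n-\tfrac\nu8\#T\log n-cn\|b-b_T\|_2^2-\tfrac3{16}\Lambda p_TK\log n,$$
where $C_0$ does not depend on $\Lambda$ or $j$.

For large $n$ we have $\sum_Tn^{-\nu\#T/16}\le1$. So outside a set of posterior probability $n^{-K}$,
$$\#T\le C_1K,\qquad\|b-b_T\|_2^2\le C_1K\log n/n,\qquad p_T\le C_1/\Lambda,\tag{23}$$
with $C_1$ also independent of $\Lambda$ and $j$. Choose $\Lambda\ge4C_1$. Since $P_0(s=1)\ge1/2$, these trees satisfy $P_0(I_1=0)\ge1/4$.

### C.4. The bias of the mean

The expansion $y_1=\frac12+\sum_{i\ge1}2^{-i-1}e_{1,i}$ gives
$$\psi(f_0)-\psi(f_T)=\sum_{i\ge1}2^{-i-1}P_0\big(e_{1,i}\mathbf 1\{e_{1,i}\text{ is unresolved}\}\big).$$
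For a tree satisfying (23), the terms are as follows.

- The term $i=j$ equals $2^{-j-2}\theta P_0(I_1=0)$, which is at least $2^{-j-4}\theta$.
- The terms $i\le j_0$ are $O(\|b-b_T\|_1)$, by independence of the digits within each leaf. The averages of $b$ over dyadic boxes take finitely many values. Hence $\|b-b_T\|_1\lesssim\|b-b_T\|_2^2=o(\theta)$.
- The term $i=i_1$ is $O(2^{-i_1}\mu)=o(\theta)$, since flipping this digit changes $f_0$ by $O(\mu)$.
- The other terms vanish, because $f_0$ does not depend on those digits.

By (7) and Lemma 7,
$$\mathbb E\big(|\psi(f)-\psi(f_T)|\ \big|\ T,\mathcal Y_n\big)\lesssim\sqrt{K/n}=o(\theta).$$
The exceptional posterior mass $n^{-K}$ is also $o(\theta)$, and so is $r_n$ by (19). Both assertions in (3) follow. Taking $b\equiv1$ proves part (i).

### C.5. Generic densities

We finish with a category argument, as in Freedman (1965). For fixed $n$, the two quantities in (3) are lower semicontinuous functions of $f_0\in\mathcal F$. Indeed, $\psi(f_0)$ is continuous in $f_0$, the law of the sample is continuous in total variation, and the inequalities are strict, so Fatou's lemma applies.

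Let $\mathcal U_m$ be the set of $f_0$ for which both quantities exceed $1-1/m$ at some common $n\ge m$. This set is open. By the preceding construction its closure contains every base density, so it is dense. By Baire's theorem, $\bigcap_m\mathcal U_m$ is a dense $G_\delta$ subset of $\mathcal F$. Each of its members satisfies (3) along a subsequence, which proves part (ii). ■
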